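# When Does Diagonalization Solve the Multiclass Network Equilibrium Problem?

Claude

*Autonomous unpublished manuscript*

Diagonalization computes a multiclass equilibrium through repeated single-class assignments. We fix a finite list of smooth, nondecreasing arc cost functions that couple all the classes, and ask whether the method works on every network built from the list. For bounded flows and slightly inexact assignments, we prove that the undamped method meets its stopping test within a network-independent number of sweeps if, and only if, a family of inequalities holds on a single arc. For exact assignments we obtain explicit answers. With two classes and affine costs with positive slopes, the Gauss-Seidel form succeeds on every network exactly when a weighting of the classes makes the costs monotone or symmetric. With any number of classes and nonlinear costs that increase with a total in passenger car equivalents, it succeeds exactly when a weighting makes them symmetric. In both cases, if the condition fails, there are a network and a starting point for which no choice of step sizes helps. We also determine the exact worst-case rate of the Jacobi form for affine costs.

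*Key words*: multiclass network equilibrium; diagonalization; monotonicity; periodic orbits

## Introduction

When several classes of vehicles share a network, the equilibrium problem usually has no convex programming formulation. A common remedy is to freeze all classes but one, assign that class with a standard code, and repeat. This is the diagonalization method, in its Jacobi or Gauss-Seidel form.

The classical convergence theorems are due to Dafermos (1982), Florian and Spiess (1982), and Pang and Chan (1982); see also Dupuis and Darveau (1986). With $J$ the cost Jacobian and $D$ its diagonal, they rest on conditions of the type

$$\|D^{-1/2}(J-D)D^{-1/2}\|_2<1. \tag{1}$$

These conditions are only sufficient, and the method has been seen to converge without them (Mahmassani and Mouskos 1988). Marcotte and Wynter (2004) stress that class interactions are seldom weak. They propose a different algorithm under nested monotonicity, and suggest that a test on a single arc should be informative when all arcs have costs of a similar form.

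We turn that suggestion into a question about diagonalization itself: *for which arc cost functions does the method work on every network?* Under Assumption 1.1 below, the answers are as follows.

- For general nonlinear costs, a one-arc test is necessary and sufficient for the undamped method to stop uniformly over networks, with bounded flows and small assignment errors (Theorem 3.1).
- For affine costs, the worst-case rate of the undamped Jacobi method is $\min\{r,1\}$, where $r$ is an explicit weighted numerical radius (Theorem 4.3).
- If no weighting of the classes makes the costs monotone or symmetric, then both forms, with any fixed step size, have an attracting cycle on some network (Theorem 5.2).
- For two classes and affine costs with positive slopes, this is the only obstruction to the undamped Gauss-Seidel method (Theorem 6.2). In particular, monotonicity suffices without (1).
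- For costs that increase with a total in passenger car equivalents, weighted symmetry is necessary and sufficient for that method (Theorem 6.3).

Class weights go back to Rosen (1965), and the symmetric multiclass model to Dafermos (1972). Milchtaich (2005) and Meunier and Pradeau (2012) ask which networks have a unique equilibrium for all costs. Harks (2026) characterizes the costs that make every atomic splittable game monotone, and Cianfanelli and Como (2019) study stability in heterogeneous routing games. Klimm and Warode (2020) prove that the affine multiclass problem is PPAD-complete. Our negative results concern a given list of costs and use no complexity assumption.

Several tools come from other fields. The multipliers of §3 are analogues of those of Zames and Falb (1968), for which Kharitenko and Scherer (2024) prove an exactness theorem with linear dynamics. Symmetrization over time shifts and cycles on roots of unity are used by Goujaud et al. (2023) for the heavy-ball method. The passage from a numerical radius to a contraction is in the spirit of Ando (1973).

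The model is given in §1. Section 2 builds networks that reproduce prescribed periodic arc flows, and §3 derives the one-arc test. Section 4 treats the Jacobi method, §5 the obstruction, and §6 the Gauss-Seidel method. Examples and conclusions follow.

## 1. The Model and the Method

There are $m\ge2$ classes and a finite list $\mathcal F$ of maps $f:\mathbb R^m_+\to\mathbb R^m_+$. Let $\mathcal J$ be the set of their Jacobians at points with positive coordinates. A set of matrices is *connected* if, for every nonempty proper set $I$ of indices, one of the matrices has a nonzero entry $(i,j)$ with $i\in I$ and $j\notin I$.

**ASSUMPTION 1.1.** Each $f\in\mathcal F$ is continuously differentiable with nonnegative partial derivatives, and $\partial f_i/\partial x_i>0$ wherever $x_i>0$. The set $\mathcal J$ is connected.

This assumption holds throughout. A network is *built from* $\mathcal F$ if each arc $a$ has the cost

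$$t_a(x_a)=\lambda_a f_a(x_a)+q_a,\qquad f_a\in\mathcal F,\quad \lambda_a>0,\quad q_a\in\mathbb R^m_+ ,$$

where $x_a$ is the vector of class flows on $a$. We call $\lambda_a$ the length of the arc. Each class has fixed demands between finitely many origin-destination (OD) pairs. Routing them on simple paths gives a polytope $\mathcal X_i$ of arc flows. An equilibrium is a point $x^*\in\prod_i\mathcal X_i$ with

$$\langle t_i(x^*),x_i^*-\xi\rangle\le0\qquad\forall \xi\in\mathcal X_i,\ \forall i. \tag{2}$$

One exists, by continuity and compactness.

In sweep $k$, diagonalization with step $\omega\in(0,1]$ finds, for $i=1,\dots,m$, the flow $y_i^k\in\mathcal X_i$ satisfying

$$\langle c_i^k,y_i^k-\xi\rangle\le0\quad\forall\xi\in\mathcal X_i,\qquad c_i^k=t_i(y_i^k,\hat x_{-i}), \tag{3}$$

and sets

$$x_i^k=(1-\omega)x_i^{k-1}+\omega y_i^k. \tag{4}$$

In the Jacobi form, $\hat x_j=x_j^{k-1}$. In the Gauss-Seidel form, $\hat x_j=x_j^k$ for $j<i$ and $\hat x_j=x_j^{k-1}$ for $j>i$. The *response* $y_i^k$ minimizes a strictly convex Beckmann function, so it is unique and continuous in $\hat x_{-i}$. The method is *undamped* if $\omega=1$. It *succeeds* on a network if, from every starting point, all cluster points of $(x^k)$ are equilibria.

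**DEFINITION 1.2 (WEIGHTED MONOTONICITY AND SYMMETRY).** A set of matrices is *weighted monotone* if there is one vector $w>0$ such that $\sum_iw_iu_i(Au)_i\ge0$ for all its members $A$ and all real $u$. It is *weighted symmetric* if there is one $w>0$ such that every $\operatorname{diag}(w)A$ is symmetric. We apply these terms to $\mathcal F$ through $\mathcal J$.

Weighting the class costs changes neither the equilibria nor the iterates.

## 2. From Single Arcs to Networks

**DEFINITION 2.1 (PATTERN).** A *pattern* of period $T$ is a pair $(f,y)$, where $f\in\mathcal F$ and $(y^k)_{k\in\mathbb Z_T}$ is any sequence in $\mathbb R^m_+$. Let $x$ be the periodic solution of (4), and put $c_i^k=f_i(y_i^k,\hat x_{-i})$, with $\hat x$ as in the form under study. The *regrets* of the pattern are

$$R_{is}(f,y)=\frac1T\sum_{k\in\mathbb Z_T}c_i^k\,(y_i^k-y_i^{k+s}),\qquad s\in\mathbb Z .$$

By (3), the arcs of a periodic run carry patterns whose regrets, weighted by length, have nonpositive sums. This section establishes a converse.

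**LEMMA 2.2.** *Consider finitely many patterns $(f_p,y_p)$ of period $T$ with rational entries, numbers $\lambda_p>0$, and a set $S$ of classes such that $y_{pi}^k$ does not depend on $k$ for $i\notin S$. There are $\delta>0$, as small as desired, and an integer $n$ such that, for every $\gamma>0$, some network built from $\mathcal F$ has the following properties.*

(a) *Each class has $n$ OD pairs of demand $\delta$. An OD pair has $T$ designated routes, indexed by $\mathbb Z_T$, if its class is in $S$, and one otherwise. At every feasible flow, all shortest paths are designated routes.*

(b) *For each $p$ and $\ell\in\mathbb Z_T$ there are $n$ main arcs of type $(p,\ell)$, with cost $\lambda_pf_p$. The other arcs, called connectors, share one cost function and have total length at most $\gamma$. Each connector lies on one designated route.*

(c) *Call a flow uniform if it uses only designated routes and all OD pairs of each class $i\in S$ split in the same proportions $\pi_{ik}$. Class $i$ then has flow $\sum_k\pi_{ik}y_{pi}^{k+\ell}$ on arcs of type $(p,\ell)$, or $y_{pi}$ if $i\notin S$. If $\lambda_pg_{p\ell}$ is its cost on these arcs, its route $k$ costs*

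$$\frac1\delta\sum_{p,\ell}\lambda_p\,g_{p\ell}\,y_{pi}^{k+\ell}+C_i, \tag{5}$$

*up to an error of at most $\gamma$, where $C_i$ is a constant.*

PROOF. Choose $\delta$ so that all entries are integer multiples of it. Form a bipartite multigraph with the classes on the left and the pairs $(p,\ell)$ on the right. For $i\in S$ and each $k$, join $i$ to $(p,\ell)$ by $y_{pi}^{k+\ell}/\delta$ edges labeled $k$. For $i\notin S$, use $y_{pi}/\delta$ edges and a single label. The number $N_i$ of edges at $i$ with a given label does not depend on the label. Put $N=\max_iN_i$.

Take a finite cover of this graph, of degree $n$ say, with girth greater than $2N+2$. Such covers come from a standard construction. Replace the vertex set $V$ by $V\times\mathbb Z_2^E$, and let each edge $e=uv$ join $(u,\sigma)$ to $(v,\sigma+1_e)$. A cycle of the new graph projects to a closed walk without backtracking that uses every edge an even number of times. Hence the girth at least doubles, and we can iterate.

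Each right vertex of the cover becomes a main arc with its own end nodes. Each left vertex becomes an OD pair with its own origin and destination. Its route $k$ traverses, in any order, the $N_i$ main arcs adjacent to it through label $k$. These are linked by $N_i+1$ new connectors, which the OD pair *owns*. Give each connector the cost $\gamma'f+\Omega(1,\dots,1)$ for a fixed $f\in\mathcal F$. For small $\gamma'$, counting edges gives (b) and (c).

For (a), consider a simple path of an OD pair $v$. It alternates connectors and distinct main arcs $a_1,\dots,a_h$. If $v$ owns all its connectors, it is a designated route, because the routes of $v$ share no main arc.

Otherwise, the owners and the main arcs form a closed walk of length $2h$ in the cover, and the owners just before and after some $a_j$ differ. The walk visits $a_j$ only once, so it contains a cycle. Thus $h>N$, and the path has more connectors than any designated route. For large $\Omega$, it is never shortest. $\square$

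**LEMMA 2.3 (CYCLES).** *Let $T\ge2$ and $S\ne\emptyset$. Suppose that finitely many patterns of period $T$, constant outside $S$, satisfy*

$$\sum_p\lambda_pR_{is}(f_p,y_p)<0\qquad\forall i\in S,\ \forall s\not\equiv0 \pmod T. \tag{6}$$

*Then, on some network built from $\mathcal F$, the method has an orbit of period $T$ that contains no equilibrium and attracts all nearby starting points.*

PROOF. By continuity we may take the entries rational and apply Lemma 2.2. Let $Y^k$ be the flow in which all OD pairs of the classes in $S$ use route $k$. Let $X^k$ be the corresponding periodic solution of (4). On arcs of type $(p,\ell)$, these flows are $y_p^{k+\ell}$ and $x_p^{k+\ell}$.

By (5), in subproblem $i\in S$ of sweep $k$, the cost of route $k$ minus that of route $k+s$ is within $2\gamma$ of $(T/\delta)\sum_p\lambda_pR_{is}(f_p,y_p)$. For small $\gamma$, route $k$ is therefore the only shortest path. So $Y_i^k$ is the response, and it remains so when the frozen flows change slightly.

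Near the orbit we thus have $x^k-X^k=(1-\omega)(x^{k-1}-X^{k-1})$. An equilibrium is a fixed point of the method, whereas $Y^{k+1}\ne Y^k$ for all $k$. Hence the orbit contains none. $\square$

## 3. A One-Arc Test for General Costs

In this section $\omega=1$, and either form of the method is fixed. Let $\Lambda=\sum_a\lambda_a$. An *$\eta$-run* is a feasible sequence $(x^k)$ that satisfies (3) with right-hand side $\eta\Lambda$. That is, each assignment is solved to a gap of $\eta$ per unit length. The stopping test uses the mean square change of the class flows,

$$\Delta_k=\Lambda^{-1}\sum_a\lambda_a\|x_a^k-x_a^{k-1}\|^2 .$$

On a given network, $\eta=0$ and $\Delta_k=0$ imply that $x^k$ is an equilibrium.

**THEOREM 3.1.** *Fix $b>0$, and consider only runs and patterns whose entries are at most $b$. The following statements are equivalent.*

(i) *For every $\varepsilon>0$ there are $\eta>0$ and $K$ such that every $\eta$-run, on every network built from $\mathcal F$, has $\Delta_k\le\varepsilon$ for some $k\le K$.*

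(ii) *For every $\varepsilon>0$ there are finitely many multipliers $w_{is}\ge0$ such that every pattern, of any period $T$, satisfies*

$$\frac1T\sum_k\|y^k-y^{k-1}\|^2\le\varepsilon+\sum_{i,s}w_{is}R_{is}(f,y). \tag{7}$$

*If they fail, there is $\varepsilon_0>0$ such that, for every $\eta>0$, some network has a periodic $\eta$-run with $\Delta_k>\varepsilon_0$ for all $k$.*

PROOF. Let $C$ be $b$ times the largest value of any $f_i$ on $[0,b]^m$.

Assume (ii), and take the multipliers for $\varepsilon/4$. On each arc, repeat $x_a^1,\dots,x_a^K$ periodically. The costs of this pattern differ from those of the run only at $k=1$. Apply (3) with $\xi$ equal to the iterate whose index is $k+s$ modulo $K$, and sum over $k$. The constants $q_a$ cancel, and we obtain $\sum_a\lambda_aR_{is}\le(\eta+C/K)\Lambda$. Then (7) gives

$$\frac1K\sum_{k=2}^K\Delta_k\le\frac\varepsilon4+\Big(\eta+\frac CK\Big)\sum_{i,s}w_{is}.$$

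The right side is at most $\varepsilon/2$ for small $\eta$ and large $K$. This proves (i).

Now suppose that (ii) fails for some $\varepsilon$. On the compact space $\mathcal F\times([0,b]^m)^{\mathbb Z}$, consider the continuous functions

$$\psi=\|y^1-y^0\|^2,\qquad \phi_{is}=c_i^0\,(y_i^0-y_i^s).$$

Fix $H$. As $\nu$ ranges over the shift-invariant probability measures, the vectors $(\int\psi\,d\nu,(\int\phi_{is}\,d\nu)_{i,|s|\le H})$ form a compact convex set $Q$. Constant sequences show that $0\in Q$.

The set $Q$ meets $\{\psi\ge\varepsilon,\ \phi\le0\}$. Otherwise, strict separation gives $\alpha\ge0$ and $w\ge0$ with $\alpha\psi-\sum w_{is}\phi_{is}<\alpha\varepsilon$ on $Q$. Since $0\in Q$, we have $\alpha>0$. Every pattern defines an invariant measure, so (7) would hold with the multipliers $w/\alpha$.

Letting $H\to\infty$ and taking a weak limit, we obtain an invariant $\nu$ with $\int\psi\,d\nu\ge\varepsilon$ and $\int\phi_{is}\,d\nu\le0$ for all $i$ and $s$.

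Draw $(f,y)$ from $\nu$ and repeat $y^1,\dots,y^T$ periodically, with $T\ge3$. In the sum defining $R_{is}$, each term with $k\ge2$ has expectation $\int\phi_{is'}\,d\nu\le0$ for some $s'$. The remaining term is at most $C$. Thus every expected regret is at most $C/T$, while the left side of (7) has expectation at least $2\varepsilon/3$. By Carathéodory's theorem, the same bounds hold for a finite mixture of patterns with weights $\lambda_p$ summing to one.

Round the entries to rationals in $[0,b]$, and apply Lemma 2.2 with all classes in $S$ and $\delta\le b$. Send all OD pairs on route $k$ in sweep $k$. We have $nT\le\Lambda\le nT+\gamma$. For fine rounding and small $\gamma$, (5) bounds the gap of each assignment by $n(C+1)$, and $\Delta_k>\varepsilon/2$ for all $k$. This is an $\eta$-run with $\eta=(C+1)/T$. Since $T$ is arbitrary, (i) fails and the last assertion holds. $\square$

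From now on, all assignments are exact.

## 4. The Threshold of the Jacobi Method

**DEFINITION 4.1 (INTERACTION RADIUS).** The number $r\in[0,\infty]$ is the infimum of all $\rho>0$ for which some $w>0$ satisfies

$$\sum_{i\ne j}w_iJ_{ij}u_iu_j\le\rho\sum_iw_iJ_{ii}u_i^2\qquad\forall J\in\mathcal J,\ \forall u\in\mathbb R^m. \tag{8}$$

Thus $r$ is obtained from (1) by replacing the matrix with its symmetric part and optimizing the class weights. For affine costs and fixed $\rho$, (8) is a finite system of linear matrix inequalities in $w$.

**LEMMA 4.2.** *If a connected set of matrices is not weighted monotone, there are finitely many members $A_p$ and real vectors $u_p$ with $\sum_pu_{pi}(A_pu_p)_i<0$ for every $i$.*

PROOF. Otherwise, the convex cone generated by the vectors $(u_i(Au)_i)_i$ misses the open negative orthant. Separation gives a nonzero $w\ge0$ with $\sum_iw_iu_i(Au)_i\ge0$ for all $A$ and $u$. If $w_i>0=w_j$, this forces $A_{ij}=0$ for all $A$. Connectedness then gives $w>0$, a contradiction. $\square$

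**THEOREM 4.3.** *Let $\omega=1$.*

(i) *If $r<1$, every network built from $\mathcal F$ has a unique equilibrium $x^*$. For affine costs, both forms satisfy $\limsup_k\|x^k-x^*\|^{1/k}\le r$ from every starting point. For nonlinear costs, the same holds from starting points near $x^*$, provided that all slopes $\partial t_{ia}/\partial x_{ia}$ are positive at $x^*$.*

(ii) *If $r>1$, the Jacobi method has an attracting cycle of period two on some network.*

(iii) *For affine costs and the Jacobi method, the supremum of $\limsup_k\|x^k-x^{k-1}\|^{1/k}$ over all networks and starting points equals $\min\{r,1\}$.*

PROOF. (i) Fix $r<\rho<\bar\rho<1$ and weights satisfying (8). Applying (8) to $|u|$ gives $\sum_iw_iu_i(Ju)_i\ge(1-\rho)\sum_iw_iJ_{ii}u_i^2$. The weighted operator is therefore strictly monotone, and $x^*$ is unique.

On each arc, let $d_i$ and $b_{ij}$, $i\ne j$, be the entries of the weighted cost Jacobian at $x^*$. We omit the arc index and put $b_{ii}=0$. By (8), the symmetric matrix with entries $(b_{ij}+b_{ji})/(2\sqrt{d_id_j})$ has largest eigenvalue at most $\rho$. The Perron-Frobenius theorem, applied to its irreducible blocks, gives $\chi>0$ such that

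$$\alpha_i+\beta_i\le2\rho d_i,\qquad \alpha_i=\sum_jb_{ij}\frac{\chi_j}{\chi_i},\qquad \beta_i=\sum_jb_{ji}\frac{\chi_j}{\chi_i}.$$

Write $\beta_i=\beta_i'+\beta_i''$, where $\beta_i'$ collects the classes $j$ that see the current flow of class $i$. For the Jacobi form, $\beta_i'=0$.

Let $e^k=x^k-x^*$. For affine costs, adding (2) and (3) with the weights $w_i$ gives

$$\sum_{a,i}d_i(e_i^k)^2\le\sum_{a,i,j}b_{ij}|e_i^k|\,|\hat e_j|\le\sum_{a,i,j}b_{ij}\Big(\frac{\chi_j}{2\bar\rho\chi_i}(e_i^k)^2+\frac{\bar\rho\chi_i}{2\chi_j}\hat e_j^{\,2}\Big),$$

where $\hat e_j$ is $e_j^k$ or $e_j^{k-1}$, according to the flow seen by class $i$. Put $v_i=d_i-(\alpha_i+\beta_i')/(2\bar\rho)$. Then $v_i>\beta_i''/(2\bar\rho)\ge0$, and the last display yields

$$\sum_{a,i}v_i(e_i^k)^2\le\bar\rho^{\,2}\sum_{a,i}v_i(e_i^{k-1})^2 .$$

For nonlinear costs there is an additional term $o(\|e^k\|^2+\|e^{k-1}\|^2)$. Since a sweep is continuous and fixes $x^*$, the contraction persists near $x^*$, with a factor tending to $\bar\rho$. Finally, let $\bar\rho$ decrease to $r$.

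(ii) Let $0<\rho<r$. Apply Lemma 4.2 to the matrices $\rho D-(J-D)$. We obtain Jacobians $J_p$ of functions $f_p$ at points $\bar x_p>0$, and vectors $u_p$, with

$$\sum_p\sum_{j\ne i}J_{p,ij}u_{pi}u_{pj}>\rho\sum_pJ_{p,ii}u_{pi}^2\qquad\forall i. \tag{9}$$

We may replace $u_p$ by $|u_p|$, and take $u_p$ and $\bar x_p$ rational. The pattern $y_p^k=\bar x_p+\varepsilon(-1)^ku_p$ has

$$R_{i1}=2\varepsilon^2u_{pi}\Big(J_{p,ii}u_{pi}-\sum_{j\ne i}J_{p,ij}u_{pj}\Big)+o(\varepsilon^2).$$

If $r>1$, take $\rho=1$ and $\varepsilon$ small, and apply Lemma 2.3.

(iii) The upper bound follows from (i) and the boundedness of the iterates. For the lower bound, let $0<\rho<\min\{r,1\}$ and apply Lemma 2.2 to the patterns in (ii), with $\varepsilon$ rational. Describe a uniform flow by $\sigma_i=\pi_{i0}-\pi_{i1}$. The cost difference between the two routes of class $i$ is exactly

$$\frac{4\varepsilon^2}{\delta}\sum_{p,j}J_{p,ij}u_{pi}u_{pj}\sigma_j+\gamma_i\sigma_i ,$$

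where $\gamma_i\ge0$ comes from the connectors and tends to zero with $\gamma$.

Hence $\sigma_i^k$ is the projection of $-\sum_{j\ne i}N_{ij}\sigma_j^{k-1}$ on $[-1,1]$, for a nonnegative matrix $N$. By (9), its row sums exceed $\rho$ when $\gamma$ is small. Starting from $\sigma^0=(1,\dots,1)$, induction gives $(-1)^k\sigma_i^k\ge\rho^k$. $\square$

## 5. Costs That Are Neither Monotone Nor Symmetric

A cycle of period two can often be removed by damping. We now construct slowly rotating flows, which survive it.

**LEMMA 5.1.** *Consider a connected set of nonnegative $m\times m$ matrices with positive diagonals that is neither weighted monotone nor weighted symmetric. Let $\mathcal C\subset\mathbb C^m$ be the convex cone generated by the vectors $(\bar u_i(Ju)_i)_i$, with $J$ in the set and $u\in\mathbb C^m$. Then the interior of $\mathcal C$ contains a real vector $g<0$.*

PROOF. Lemma 4.2 gives a real $g<0$ in $\mathcal C$. If $g$ is not interior, there are real vectors $(w,v)\ne0$ such that $\sum_i(w_i\operatorname{Re}\zeta_i+v_i\operatorname{Im}\zeta_i)$ is nonnegative on $\mathcal C$ and zero at $g$. Coordinate vectors $u$ show that $w\ge0$, and evaluation at $g$ then gives $w=0$.

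Conjugating $u$ reverses the sign of $\sum_iv_i\operatorname{Im}(\bar u_i(Ju)_i)$, so this expression vanishes identically. Therefore $v_iJ_{ij}=v_jJ_{ji}$ for all $J$. After a change of sign, some $v_i$ is positive. If $v_i>0$ and $J_{ij}>0$, then $v_j>0$. Connectedness gives $v>0$, so the set is weighted symmetric, a contradiction. $\square$

Fix a simplex in $\mathcal C$ with $g$ in its interior. Its vertices are sums of finitely many generators, given by vectors $u_p$ and Jacobians $J_p$ of functions $f_p$ at points $\bar x_p>0$. With $z=\exp(2\pi\sqrt{-1}/T)$ and $T\ge3$, we use the patterns

$$y_p^k=\bar x_p+\varepsilon\operatorname{Re}(u_pz^k) \tag{10}$$

and the identity

$$\frac1T\sum_{k}\operatorname{Re}(Az^k)\operatorname{Re}(Bz^k)=\tfrac12\operatorname{Re}(A\bar B). \tag{11}$$

**THEOREM 5.2.** *Suppose that $\mathcal F$ is neither weighted monotone nor weighted symmetric. For either form of the method and any $\omega\in(0,1]$, some network built from $\mathcal F$ has an attracting periodic orbit that contains no equilibrium.*

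PROOF. For the pattern (10), the averaging (4) multiplies $u_p$ by $h=\omega/(1-(1-\omega)z^{-1})$. Hence

$$c_{pi}^k=f_{pi}(\bar x_p)+\varepsilon\operatorname{Re}\big((\tilde J_pu_p)_iz^k\big)+o(\varepsilon),$$

where $\tilde J_p$ is $J_p$ with each off-diagonal entry multiplied by $h$ or $hz^{-1}$. As $T\to\infty$, we have $\tilde J_p\to J_p$. For large $T$, the perturbed simplex still contains $g$. Thus $\sum_p\lambda_p\bar u_{pi}(\tilde J_pu_p)_i=g_i$ for all $i$, with suitable $\lambda_p\ge0$.

Fix such a $T$ and discard the patterns of weight zero. By (11),

$$\sum_p\lambda_pR_{is}(f_p,y_p)=\frac{\varepsilon^2}2\Big(1-\cos\frac{2\pi s}T\Big)g_i+o(\varepsilon^2).$$

So (6) holds for small $\varepsilon$, and Lemma 2.3 applies. $\square$

That network depends on $\omega$. When two classes already violate both conditions, one network defeats all sequential step rules, including successive averages and line searches.

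**THEOREM 5.3.** *Suppose that the $2\times2$ submatrices of $\mathcal J$ for some pair of classes form a connected set that is neither weighted monotone nor weighted symmetric. There are a network built from $\mathcal F$ and a starting point with the following property. Every process that repeatedly selects one class, and moves its flow any fraction in $[0,1]$ of the way to its response, stays bounded away from all equilibria.*

PROOF. Call the classes 1 and 2, and apply Lemma 5.1 to the submatrices. For small $\tau>0$, the simplex provides bounded weights $\lambda_p\ge0$ such that $G_{ij}=\sum_p\lambda_p\bar u_{pi}J_{p,ij}u_{pj}$ has row sums $g_i-\tau\sqrt{-1}$. The entries $G_{ii}$ are positive and bounded above independently of $\tau$. For $\{i,j\}=\{1,2\}$, put

$$N_i=-\frac{G_{ij}}{G_{ii}}=1+\frac{|g_i|+\tau\sqrt{-1}}{G_{ii}} .$$

Then $|N_i|\ge\kappa$ for some $\kappa\in(1,2]$ independent of $\tau$, and $0<\arg N_i<\tau/|g_i|$. Fix $\tau$ so small that $\theta=\max_i\arg N_i$ satisfies $4\theta<\pi/2$ and $\kappa\cos4\theta>1$.

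Apply Lemma 2.2 with $S=\{1,2\}$ to a rational rounding of (10), keeping the other classes constant. To a uniform flow attach the points $\zeta_i=\sum_k\pi_{ik}z^k$ of the polygon $\Pi=\operatorname{conv}\{z^k\}$. By (5) and (11), up to a term independent of $k$, route $k$ of class $i$ costs

$$\frac{T\varepsilon^2G_{ii}}{2\delta}\Big[\operatorname{Re}\big(z^{-k}(\zeta_i-N_i\zeta_j)\big)+\text{error}\Big].$$

For fixed $T$, the error is uniformly as small as we wish once $\varepsilon$, the rounding and $\gamma$ are small enough, in that order.

The response to a uniform flow is uniform. Indeed, a minimizer of the Beckmann function over uniform flows uses only cheapest designated routes, and these are shortest paths. Its point $\zeta_i'$ therefore satisfies

$$\operatorname{Re}\big(\overline{(\xi-\zeta_i')}\,(\zeta_i'-N_i\zeta_j)\big)\ge-e$$

for all $\xi\in\Pi$, with $e$ as small as we wish. If $T$ was chosen large, this also holds for all $\xi$ in the unit disk, again with $e$ as small as we wish. Let $P$ be the projection on the disk. Taking $\xi=P(N_i\zeta_j)$ gives $|\zeta_i'-P(N_i\zeta_j)|^2\le e$.

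Let $\mathcal R$ be the compact set of uniform flows with

$$|\zeta_1|\ge\tfrac12,\qquad|\zeta_2|\ge\tfrac12,\qquad|\arg(\zeta_1/\zeta_2)|\le2\theta .$$

On $\mathcal R$, the point $P(N_i\zeta_j)$ has modulus at least $\kappa/2$ and argument $\arg\zeta_j+\arg N_i$. For small $e$, it follows that

$$0<\arg(\zeta_i'/\zeta_j)<2\theta,\qquad|\zeta_i'|\cos4\theta\ge\tfrac12 . \tag{12}$$

The segment from $\zeta_i$ to $\zeta_i'$ stays in the sector of half-angle $2\theta$ about $\zeta_j$. Both of its ends have component at least $1/2$ in the direction of $\zeta_i$, so all its points have modulus at least $1/2$. The other classes have a single designated route and do not move. Thus no process leaves $\mathcal R$.

Start with all flow on route 0, so that $\zeta_1=\zeta_2=1$. An equilibrium in $\mathcal R$ would have $\zeta_i'=\zeta_i$ for both classes. Then (12) would give positive arguments to both $\zeta_1/\zeta_2$ and its inverse, which is impossible. So the compact set $\mathcal R$ is disjoint from the closed set of equilibria. $\square$

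## 6. Exact Conditions for the Gauss-Seidel Method

In this section $\omega=1$. We first recall the classical descent argument.

**LEMMA 6.1.** *If $\mathcal F$ is weighted symmetric, the Gauss-Seidel method succeeds on every network built from $\mathcal F$.*

PROOF. The weighted cost operator is the gradient of a function $\Phi$ that is strictly convex in the flow of each class. A sweep is a continuous map, and it decreases $\Phi$ strictly except at an equilibrium. Since $\Phi(x^k)$ converges, a sweep does not decrease $\Phi$ at a cluster point. $\square$

**THEOREM 6.2.** *Let $m=2$, and let the costs be affine with all slopes positive. The Gauss-Seidel method succeeds on every network built from $\mathcal F$ if, and only if, $\mathcal F$ is weighted monotone or weighted symmetric. In the monotone case, the whole sequence converges. If neither condition holds, the conclusions of Theorems 5.2 and 5.3 apply.*

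PROOF. In view of §5 and Lemma 6.1, only the monotone case remains. Fix an equilibrium $x^*$. On each arc let $M$ be the weighted Jacobian, and put

$$u^k=\sqrt{M_{11}}\,(x_1^k-x_1^*),\qquad v^k=\sqrt{M_{22}}\,(x_2^k-x_2^*),$$

$$\alpha=\frac{M_{12}}{\sqrt{M_{11}M_{22}}},\qquad\beta=\frac{M_{21}}{\sqrt{M_{11}M_{22}}}.$$

Monotonicity means that $\alpha+\beta\le2$. Adding (2) and (3) for both classes gives

$$\sum_a\big[(u^k)^2+\alpha u^kv^{k-1}+(v^k)^2+\beta u^kv^k\big]\le0 .$$

Twice the bracket equals

$$\alpha(u^k+v^{k-1})^2+\beta(u^k+v^k)^2+(2-\alpha-\beta)\big((u^k)^2+(v^k)^2\big)+\alpha\big((v^k)^2-(v^{k-1})^2\big).$$

Hence $V_k=\sum_a\alpha(v^k)^2$ is nonincreasing, and the first two terms are summable over $k$. Since $\alpha,\beta>0$, we get $v^k-v^{k-1}\to0$. By continuity of the responses, every cluster point is an equilibrium.

Now choose $x^*$ to be a cluster point. Then $V_k\to0$, so $x_2^k\to x_2^*$, and $x_1^k\to x_1^*$ follows. $\square$

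We next treat the usual car-truck specification,

$$f_i(x)=h_i(e_1x_1+\dots+e_mx_m),\qquad e>0,\quad h_i'>0\text{ on }(0,\infty). \tag{13}$$

The passenger car equivalents $e_i$ and the functions $h_i$ may vary with $f$.

**THEOREM 6.3.** *Let $m$ be arbitrary and let all costs have the form (13). The Gauss-Seidel method succeeds on every network built from $\mathcal F$ if, and only if, there is $w>0$ such that, for each $f\in\mathcal F$,*

$$w_1h_1'/e_1=\dots=w_mh_m'/e_m . \tag{14}$$

*Otherwise, the conclusions of Theorems 5.2 and 5.3 apply.*

PROOF. Here $J_{ij}=h_i'e_j$, so (14) is weighted symmetry, and Lemma 6.1 gives sufficiency.

If (14) fails for every $w$, then for some $i$ the ratio $(h_i'/e_i)/(h_1'/e_1)$ is not constant over the functions and positive loads. The submatrices for classes 1 and $i$ are then not weighted symmetric. Any weighted version $M$ of one of them is positive and has rank one. It is monotone only if $M_{12}+M_{21}\le2\sqrt{M_{12}M_{21}}$, that is, only if it is symmetric. The submatrices therefore have neither property, and neither does $\mathcal J$. $\square$

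The monotone case of Theorem 6.2 also has a nonlinear version.

**PROPOSITION 6.4.** *Let $m=2$ and $f_i(x)=f_{i1}(x_1)+f_{i2}(x_2)$ for all $f\in\mathcal F$. If one weighting makes every $f$ strictly monotone, the Gauss-Seidel method converges to the unique equilibrium on every network built from $\mathcal F$, from every starting point.*

PROOF. On each arc, let $(u,v)$ be the deviation from equilibrium. Let $A(u,v)$ and $B(u,v)$ be $u$ and $v$, respectively, times the deviation of the weighted cost of the corresponding class. By (2) and (3),

$$\sum_{k=1}^K\sum_a\big[A(u^k,v^{k-1})+B(u^k,v^k)\big]\le0 .$$

Replacing $v^0$ by $v^K$ changes the sum by at most a constant $C$ independent of $K$.

The mixed terms of $A$ and $B$ have the forms $u\,b(v)$ and $v\,c(u)$, with $b$ and $c$ nondecreasing. By the rearrangement inequality, on each arc both sums are minimized by the same pairing, namely increasing $u$ with decreasing $v$. Hence $\sum_{k,a}\psi_a(u^k)\le C$, where $\psi_a(u)$ is the minimum of $(A+B)(u,v)$ over the compact range of $v$.

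Strict monotonicity makes the continuous function $\psi_a$ nonnegative, and positive for $u\ne0$. Thus $u^k\to0$, and $v^k\to0$ by continuity of the response. $\square$

## 7. Examples

**Strong interactions.** Take two affine costs, with Jacobians $\begin{pmatrix}1&1.8\\0.1&1\end{pmatrix}$ and its transpose. For any class weights, the norm in (1) is at least 1.8 on one of them. Yet $r\le0.95$, so both undamped forms converge linearly on every network.

**The example of Marcotte and Wynter.** Their cost with three equilibria has Jacobian $\begin{pmatrix}1.5&5\\1.3&2.6\end{pmatrix}$. It is weighted symmetric, with $w=(1.3,5)$, and $r=\sqrt{5/3}$. The undamped Gauss-Seidel method succeeds on every network with this cost, while the undamped Jacobi method cycles on some.

**Trucks on grades.** Let cars and trucks share one delay function, and let a truck count as two cars on level roads and three on grades. Then (14) fails. On some network made of these two kinds of road, and from some starting point, no sequential step rule approaches an equilibrium.

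**Nonlinear monotone costs.** The following patterns of period three are for the undamped Gauss-Seidel method. All three costs are monotone with unit weights.

| $f$ | $\lambda$ | $y_1$ | $y_2$ | $3(R_{11},R_{12})$ | $3(R_{21},R_{22})$ |
|---|---|---|---|---|---|
| $(x_1+x_2)^6(1,1)$ | 1 | (1, 3, 0) | (0, 1, 3) | (−6006, 5551) | (−6006, 5551) |
| $(x_1+2x_2,\ x_2)$ | 118 | (0, 0, 49) | (49, 0, 50) | (−2401, −2499) | (2451, 2451) |
| $(x_1,\ 2x_1+x_2)$ | 118 | (50, 49, 0) | (0, 0, 49) | (2451, 2451) | (−2401, −2499) |

The weighted totals are $(-106,-113)$ for each class, so Lemma 2.3 gives an attracting cycle. The totals stay negative if a small positive multiple of $x_i+x_i^6$ is added to each $f_i$. The costs are then strongly monotone, and $r<1$. Hence the nonlinear part of Theorem 4.3(i) cannot be made global, and additivity cannot be dropped from Proposition 6.4.

## 8. Conclusions

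In the uniform sense of Theorem 3.1, whether diagonalization works on all networks is decided on a single arc. For two classes with affine costs and positive slopes, the Gauss-Seidel method needs only weighted monotonicity or symmetry, which allows interactions that (1) excludes. For costs of the form (13), it succeeds on all networks only when there is a weighted potential.

Three questions remain open. We have no closed-form condition for the Gauss-Seidel method with three or more classes and general affine costs, beyond the test of Theorem 3.1. We do not decide whether exact Jacobi iterations converge when $r=1$. Finally, our counterexamples are large and have many OD pairs, so weaker conditions may suffice on restricted families of networks, such as planar ones.

## References

Ando, T. 1973. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)* **34** 11–15.

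Cianfanelli, L., G. Como. 2019. On stability of users equilibria in heterogeneous routing games. arXiv:1912.02007.

Dafermos, S. 1972. The traffic assignment problem for multiclass-user transportation networks. *Transportation Sci.* **6** 73–87.

Dafermos, S. 1982. Relaxation algorithms for the general asymmetric traffic equilibrium problem. *Transportation Sci.* **16** 231–240.

Dupuis, C., J.-M. Darveau. 1986. The convergence conditions of diagonalization and projection methods for fixed demand asymmetric network equilibrium problems. *Oper. Res. Lett.* **5** 149–155.

Florian, M., H. Spiess. 1982. The convergence of diagonalization algorithms for asymmetric network equilibrium problems. *Transportation Res.* **16B** 477–483.

Goujaud, B., A. Taylor, A. Dieuleveut. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Harks, T. 2026. Monotonicity, uniqueness and Frank-Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.

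Kharitenko, A., C. W. Scherer. 2024. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Trans. Automatic Control* **69**.

Klimm, M., P. Warode. 2020. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354.

Mahmassani, H. S., K. C. Mouskos. 1988. Some numerical results on the diagonalization algorithm for network assignment with asymmetric interactions between cars and trucks. *Transportation Res.* **22B** 275–290.

Marcotte, P., L. Wynter. 2004. A new look at the multiclass network equilibrium problem. *Transportation Sci.* **38** 282–292.

Meunier, F., T. Pradeau. 2012. The uniqueness property for networks with several origin-destination pairs. arXiv:1206.5120.

Milchtaich, I. 2005. Topological conditions for uniqueness of equilibrium in networks. *Math. Oper. Res.* **30** 225–244.

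Pang, J. S., D. Chan. 1982. Iterative methods for variational and complementarity problems. *Math. Programming* **24** 284–313.

Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* **33** 520–534.

Zames, G., P. L. Falb. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** 89–108.
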